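# Learning the tail: a Bernstein–von Mises theorem for the shape parameter of a shrinkage prior when p ≫ n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tail-adaptive shrinkage presumes that regression data reveal the tail index of the unobserved coefficients. We determine exactly how much they reveal, under a Gaussian design with $p/n\to\infty$ and $(\log p)^3=o(n)$. The coefficients are drawn from the prior and are too numerous to be estimated consistently. For a general class of sparse priors, we show that the marginal likelihood is locally asymptotically normal. Its score depends only on the coefficients above an explicit threshold and on the sum of squares of the others. For the global-local-tail (GLT) prior with a diffuse hyperprior, we prove a Bernstein–von Mises theorem. The posterior of the shape parameter $\xi$ has asymptotic variance $\xi^2/k_n$, with an explicit $k_n<(\xi-1/2)\,n/\log(p/n)$, and no estimator is more accurate. When $p\ge n^2$, this posterior is centered at the Hill estimator computed from the true coefficients.

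## 1. Introduction

Genomic studies routinely regress a response on far more predictors than there are subjects. The usual model is
$$y=X\beta+\sigma\epsilon,\qquad \epsilon\sim\mathcal N_n(0,I_n),\tag{1}$$
where $X\in\mathbb R^{n\times p}$ and most entries of $\beta$ are close to zero. Priors such as the Horseshoe [2] learn a global scale from the data but fix the tail index in advance. Lee, Zhao, Pati and Mallick [1] proposed to learn the tail index as well; see also [6]. They cautioned that little information may travel from $y$ to the shape parameter $\xi$. Their theory shows that the posterior of $\xi$ is proper, and gives contraction rates for normal means with the hyperparameters held fixed. It leaves open whether $\xi$ can be learned in (1), and how accurately.

Later work does not settle this question. Contraction results for shrinkage priors [3, 4, 5] take the tail as given, and the Gaussian approximation in [7] concerns the coefficients. Asymptotic normality is known for the variance components of Gaussian random effects [12]. Beyond Gaussian priors, maximum marginal likelihood is consistent when $n\gtrsim p$ [8, 9], and $n\ge p^{1-o(1)}$ is the optimal sample size for nonparametric estimation of the prior [10]. The closest result is due to Lee and Deb [11]. They obtain efficient, asymptotically normal estimates of parametric hyperparameters when $p=o(n^{2/3})$ and all moments of the prior exist. We know of no efficiency theory for the hyperparameters of a sparse prior when $p\gg n$.

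This paper develops such a theory, with two main conclusions.

(i) For learning a sparse prior, regression is asymptotically a peaks-over-threshold experiment with one extra observation, the residual variance.

(ii) The GLT posterior extracts all of this information. It learns $\xi$ as accurately as the Hill estimator [13] would from the roughly $k_n$ largest entries of $\beta$, where $k_n$ is given in (8).

The main difficulty is to show that the data contain nothing more. Each small coefficient is nearly invisible, but there are $p$ of them, and they are dependent a posteriori. We handle this with an inequality (Lemma A.2) that bounds the information about a sum by the information about one summand.

Section 2 describes the priors. Section 3 expands the marginal likelihood, and Section 4 treats the GLT posterior. Section 5 discusses the scope of the results. All proofs are in the Appendix.

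## 2. Moderate sparsity – Exceedance measures

### 2.1. Asymptotic regime

Throughout, $X$ has independent $\mathcal N(0,1)$ entries, the $\beta_j$ are i.i.d., and $X,\beta,\epsilon$ are independent. We assume
$$p/n\to\infty,\qquad (\log p)^3/n\to0,\tag{2}$$
and put
$$L=\log(p/n),\qquad N=\frac n{2L},\qquad x_j=\sqrt N\,\beta_j .$$

The parameter is $\theta=(\vartheta,\sigma^2)$, where the finite-dimensional $\vartheta$ indexes the symmetric law $G_{n,\vartheta}$ of $x_j$. As in [14], we describe sparsity through the exceedance measure $\Lambda_{n,\vartheta}=(p/N)G_{n,\vartheta}$. It has a density $g_{n,\vartheta}$ on $\mathbb R\setminus\{0\}$, and it may have an atom at zero. Fix $\theta_0=(\vartheta_0,\sigma_0^2)$ with $\sigma_0>0$. We assume the following in a neighborhood of $\vartheta_0$.

**(C1)** For each $n$, the family $G_{n,\vartheta}$ is continuously differentiable in quadratic mean. We regard its score $s_{n,\vartheta}$ as a gradient in $\theta$, with last entry zero.

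**(C2)** If $\vartheta_n\to\vartheta_0$, then $g_{n,\vartheta_n}\to g$ and $s_{n,\vartheta_n}\to s$ pointwise on $\mathbb R\setminus\{0\}$. On that set $g_{n,\vartheta}\le\bar g$ and $|s_{n,\vartheta}|\le\bar s$, where $\bar s$ is locally bounded and $\int(1+\bar s^2)(1\wedge x^2)\,\bar g\,dx<\infty$.

No moment of $\beta_j$ is required. We write $d\Lambda=g\,dx$.

### 2.2. Threshold and effective noise

Define
$$\Psi(u)=\log u+\frac{\sigma_0^2}u-1+\int\min(x^2/u,\,1)\,d\Lambda(x),\qquad u>0.$$
This is a sparse counterpart of the replica-symmetric potential [16].

**(C3)** $\Psi$ has a unique minimizer $v$, and $v>\sigma_0^2$.

Put $t=\sqrt v$ and $\kappa=\Lambda(|x|>t)$. The equation $\Psi'(v)=0$ gives
$$v=\sigma_0^2+\int_{|x|\le t}x^2\,d\Lambda,\qquad \Psi(v)=\log v+\kappa.\tag{3}$$
About $k_n=\kappa N$ coefficients exceed the threshold $t$. The others raise the effective noise variance from $\sigma_0^2$ to $v$.

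### 2.3. The GLT prior

The GLT prior [1] takes $\beta_j\mid\lambda_j\sim\mathcal N(0,\lambda_j^2\sigma^2)$, with generalized Pareto local scales:
$$\mathbb P(\lambda_j>u)=(1+\xi u/\tau)^{-1/\xi},\qquad \xi>1/2.$$
Write $\alpha=1/\xi$ and $m_\alpha=\mathbb E|Z|^\alpha$ for standard normal $Z$. We replace $\tau$ by
$$c=(p/N)\,m_\alpha\,\omega^\alpha,\qquad \omega=\sqrt N\sigma\tau/\xi.\tag{4}$$
The law of $x_j$ then depends only on $\vartheta=(\xi,c)$, and $\theta$ ranges over $\Theta=(1/2,\infty)\times(0,\infty)^2$.

**Proposition 2.1.** *The GLT prior satisfies (C1)–(C3) at every $\theta_0\in\Theta$. Here $\Lambda(|x|>u)=c_0u^{-1/\xi_0}$, $s=\nabla_\theta\log(c\alpha|x|^{-1-\alpha})$, and $v$ is the unique solution of*
$$v=\sigma_0^2+\frac{c_0\,v^{1-1/(2\xi_0)}}{2\xi_0-1}.\tag{5}$$

Proposition 2.1 is proven in Section A.1. The restriction $\xi>1/2$ of [1] is exactly the condition under which $x^2$ is $\Lambda$-integrable near zero.

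## 3. The marginal likelihood – Peaks over a threshold

Let $\ell_n(\theta)$ be the log-likelihood of $(X,y)$ with $\beta$ integrated out. Let $e_*$ be the coordinate vector of $\sigma^2$. Define
$$w(x)=s(x)\mathbf 1_{\{|x|>t\}}+b\,x^2\mathbf 1_{\{|x|\le t\}},\qquad b=\frac{e_*+\int_{|x|\le t}x^2s\,d\Lambda}{\int_{|x|\le t}x^4\,d\Lambda},\qquad J=\int ww^\top d\Lambda.\tag{6}$$
For a function $f$, write $\mathbb G_nf=N^{-1/2}\sum_{j}\{f(x_j)-\mathbb Ef(x_j)\}$, centered under the data-generating parameter.

**Theorem 3.1 (Score and local asymptotic normality).** *Assume (2) and (C1)–(C3). Let $\theta_n=\theta_0+h_n/\sqrt N$ with $h_n$ bounded.*

*(a) Under $\theta_n$,*
$$\mathbb E\,\big|N^{-1/2}\nabla\ell_n(\theta_n)-\mathbb G_nw\big|^2\to0,\qquad \mathbb G_nw\rightsquigarrow\mathcal N(0,J).$$
*The Fisher information at $\theta_n$ is $N\{J+o(1)\}$.*

*(b) Under $\theta_0$,*
$$\ell_n(\theta_n)-\ell_n(\theta_0)=h_n^\top\mathbb G_nw-\tfrac12h_n^\top Jh_n+o_P(1).$$

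Theorem 3.1 is proven in Sections A.2–A.5. A coefficient above the threshold contributes its whole score, as if it were observed without noise. The other coefficients contribute only through $\sigma^2+\sum_{|x_j|\le t}\beta_j^2$. This includes coefficients just below the threshold.

## 4. Properties of the GLT posterior

### 4.1. Asymptotic normality

Let the hyperprior have a probability density $\pi_n$ on $\Theta$ such that
$$\log\pi_n(\theta_0)\ge-o(\sqrt N),\qquad \sup_{|\theta-\theta_0|\le r_0}|\nabla\log\pi_n(\theta)|=o(\sqrt N)\tag{7}$$
for some $r_0>0$. For example, let $\xi,\tau,\sigma^2$ be independent, with truncated log-normal, half-Cauchy and inverse-gamma laws. By (4), both quantities in (7) are then $O(\log p)$, which is $o(\sqrt N)$. This single hyperprior therefore works at every $\theta_0$.

**Theorem 4.1 (Bernstein–von Mises).** *Assume (2) and (7), and let the data follow the GLT model with parameter $\theta_0\in\Theta$. Then $J$ is invertible, and in probability*
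$$\Big\|\,\Pi\big(\sqrt N(\theta-\theta_0)\in\cdot\mid X,y\big)-\mathcal N\big(J^{-1}\mathbb G_nw,\;J^{-1}\big)\Big\|_{\rm TV}\to0 .$$

### 4.2. Tail learnability

By (5), the number of coefficients above the threshold is asymptotic to
$$k_n=\Big(\xi_0-\frac12\Big)\Big(1-\frac{\sigma_0^2}v\Big)\frac n{\log(p/n)}.\tag{8}$$
An oracle who sees $\beta$ can compute their Hill estimator,
$$\widehat\xi_{\rm H}=\frac{\sum_j\log(|x_j|/t)\,\mathbf 1_{\{|x_j|>t\}}}{\#\{j:|x_j|>t\}}.$$

**Corollary 4.2.** *Under the conditions of Theorem 4.1:*

*(a) The posterior of $\xi$ is asymptotically normal with variance $\xi_0^2/k_n$. If $p\ge n^{1+1/(2\xi_0)}$, then in probability*
$$\big\|\,\Pi(\xi\in\cdot\mid X,y)-\mathcal N(\widehat\xi_{\rm H},\,\xi_0^2/k_n)\big\|_{\rm TV}\to0.$$

*(b) Let $l$ be bounded, continuous and nondecreasing on $[0,\infty)$. Every estimator $\widehat\xi$ satisfies*
$$\sup_M\liminf_n\sup_{|\theta-\theta_0|\le M/\sqrt N}\mathbb E_\theta\, l\big(\sqrt{k_n}\,|\widehat\xi-\xi|\big)\ge\mathbb E\,l(\xi_0|Z|).$$
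*The posterior median attains equality.*

The Hill estimator was used in [1] to tune a sampler. Part (a) shows that it also describes the exact posterior. The relevant number of order statistics is $o(n)$, far below the range $p/10$ to $9p/10$ used in that sampler. It stays below $(\xi_0-1/2)n/\log(p/n)$ however small $\sigma_0$ is.

### 4.3. Fixed and varying tail rules

Put
$$V_{\rm fix}=\kappa v^2\Big\{\frac1{4\xi_0-1}+\frac1{(2\xi_0-1)^2}\Big\},\qquad V_{\rm var}=V_{\rm fix}+\frac{4\kappa v^2\xi_0^2}{(2\xi_0-1)^4}.$$

**Corollary 4.3.** *Let the true parameter be $(\xi_n,c_n,\sigma_n^2)=\theta_0+h/\sqrt N$.*

*(a) Under a hyperprior satisfying (7), the posterior of $\sqrt N(\sigma^2-\sigma_n^2)$ is asymptotically $\mathcal N(Z_n,V_{\rm var})$, where $Z_n\rightsquigarrow\mathcal N(0,V_{\rm var})$.*

*(b) Suppose instead that $\xi$ is fixed at $\xi_0$, and that the hyperprior of $(c,\sigma^2)$ satisfies (7). Then this posterior is asymptotically $\mathcal N(Z_n,V_{\rm fix})$, where $Z_n\rightsquigarrow\mathcal N\big(-2\kappa vh_1/(2\xi_0-1)^2,\;V_{\rm fix}\big)$.*

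The noise variance is thus learned at rate $\sqrt{\log(p/n)/n}$, which is slower than $n^{-1/2}$. The varying tail rule gives credible intervals with correct asymptotic coverage. Under the fixed tail rule, the limiting coverage tends to zero as $|h_1|$ grows.

## 5. Discussion

The shape parameter can be learned even when $n$ is polylogarithmic in $p$, and (8) is the exact effective sample size for doing so.

The results have limits. The design is isotropic Gaussian, and the coefficients are drawn from the model. We keep $c_0$ fixed, so the unresolved signal and the noise have comparable variance. The inverse-gamma hyperprior of [1] ties $\tau$ to $\xi$ with relative precision of order $p^{-1/2}$. It violates (7) and is not covered. Finally, the theorems concern the exact posterior and say nothing about the mixing of a sampler.

## Appendix

### A.1. Prior analysis for the GLT prior

**Proof – Proposition 2.1.** We have $x_j=\omega YZ$, where $\mathbb P(Y>u)=(1+u)^{-\alpha}$. Hence
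$$\Lambda_{n,\vartheta}(|x|>u)=\frac c{m_\alpha}\,\mathbb E\big[|Z|^\alpha(u+\omega|Z|)^{-\alpha}\big].\tag{A1}$$
Differentiating in $u$,
$$g_{n,\vartheta}(x)=\frac{c\alpha}2|x|^{-1-\alpha}H(\alpha,r),\qquad H(\alpha,r)=\frac{\mathbb E[|Z|^\alpha(1+r|Z|)^{-1-\alpha}]}{m_\alpha},\qquad r=\frac\omega{|x|}.$$
Near $\vartheta_0$ we have $\omega\to0$, $1-Cr\le H\le1$ and $H\ge(1+r)^{-3}/C$.

Let $\widetilde{\mathbb E}$ denote expectation after tilting $Z$ by the integrand of $H$. The lower bound on $H$ gives $\widetilde{\mathbb E}(|Z|+|Z|^{-1})\le C(1+r)^3$. By Jensen's inequality, $\widetilde{\mathbb E}\big|\log|Z|\big|\le C+3\log(1+r)$. Differentiation under the expectation now yields
$$|\partial_\alpha\log H|\le C\{1+\log(1+r)\},\qquad |r\,\partial_r\log H|\le C(1\wedge r).$$
Also, $\partial_\alpha\log H\to0$ as $r\to0$.

By (4), $|\nabla\log\omega|\le C\log(1/\omega)$. The quantity $(1\wedge r)\log(1/\omega)$ is at most $1+|\log|x||$, and it tends to zero for fixed $x$. So the scores converge as claimed and are bounded by $C(1+|\log|x||)$. Since $0<\alpha_0<2$, this proves (C2).

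For fixed $n$, the fourth moment of $\log|x_j|$ is locally bounded in $\vartheta$. The Fisher information is therefore finite and continuous, which gives (C1) [22, Lemma 7.6].

Finally, $u\Psi'(u)=1-\sigma_0^2/u-c_0u^{-\alpha_0/2}/(2\xi_0-1)$ is strictly increasing and changes sign. This gives (C3) and (5). ∎

### A.2. Outline of the proofs

Section A.3 shows that the coefficients below the threshold matter only through their sum of squares. Section A.4 shows that the data determine $\mathbb G_nw$. Section A.5 combines the two.

Unless stated otherwise, probabilities refer to a sequence $\theta_n\to\theta_0$, with corresponding $\sigma,G_n,\Lambda_n,s_n$. Constants $C$ do not depend on $n$. We write $X_j$ for the $j$th column of $X$, $P_A$ for the projection onto the span of $\{X_j:j\in A\}$, and $P_A^\perp=I-P_A$. Three facts are used repeatedly.

(i) By (2), $L\to\infty$ and $\log p=o(\sqrt N)$. Also, $N/p=e^{-L}/(2L)$.

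(ii) We have $\operatorname{Var}\mathbb G_nf\le\int f^2d\Lambda_n$. If $|f|\le C(1\wedge x^2)$, then $N^{-1}\sum_jf(x_j)$ has mean $\int f\,d\Lambda+o(1)$ and variance $O(1/N)$.

(iii) For $0\le\delta<1/2$, define $\Psi_\delta$ by replacing $\min(x^2/u,1)$ in $\Psi$ with $\min(x^2/u,1-\delta)$. For any set $A$ and any $u\ge\sigma^2+\|\beta_{A^c}\|^2$,
$$\log u+(1-\delta)\frac{|A|}N\ \ge\ \log u+\frac{\sigma^2}u-1+\frac1N\sum_j\min\Big(\frac{x_j^2}u,1-\delta\Big).\tag{A2}$$
By (ii) and monotonicity in $u$, the right side is within any fixed tolerance of $\Psi_\delta(u)$, uniformly on a compact subset of $(0,\infty)$, with probability $1-O(1/N)$.

### A.3. Lemmas – Below the threshold

**Lemma A.1.** *Let $W,W'$ be independent $\mathcal N_n(0,I)$ vectors. If $n\varrho^4$ is below an absolute constant, then for every function $H$,*
$$\mathbb E\big(\mathbb E[H(W+\varrho W')\mid W']-\mathbb EH(W)\big)^2\le C(\varrho^2+n\varrho^4)\,\mathbb EH(W)^2 .$$

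*Proof.* Let $U=W+\varrho W'$, and let $R$ be the likelihood ratio of $U$ to $W$. Gaussian integration gives
$$\mathbb ER(W)^2=(1-\varrho^4)^{-n/2},\qquad \mathbb ER(W)^3=(1-3\varrho^4-2\varrho^6)^{-n/2}\le C.$$
By Cauchy–Schwarz, $|\mathbb EH(U)-\mathbb EH(W)|^2\le Cn\varrho^4\,\mathbb EH(W)^2$.

To bound the variance, take a centered $f(W')$ of unit variance and put $\tilde f(U)=\mathbb E[f(W')\mid U]$. Nelson's inequality [21] states that the Gaussian noise operator with correlation $1/\sqrt3$ is a contraction from $L^2$ to $L^4$. The noise operator with correlation $\rho$ has norm $|\rho|$ on centered functions in $L^2$. Composing the two gives $\|\tilde f(U)\|_4\le\sqrt3|\varrho|$. By Hölder's inequality,
$$|\mathbb Ef(W')H(U)|=|\mathbb E(R\tilde fH)(W)|\le\|H(W)\|_2\,\{\mathbb ER(W)^3\}^{1/4}\|\tilde f(U)\|_4\le C|\varrho|\,\|H(W)\|_2.\qquad∎$$

Fix $a>0$ and $0<\eta<\min(a,1/2)$. Put $\beta_j^-=\beta_j\mathbf 1_{\{|x_j|\le a\}}$ and $\beta^+=\beta-\beta^-$. Split the noise into independent Gaussian parts, $\sigma\epsilon=\sigma_1\epsilon_1+\sigma_2\epsilon_2$, with $\sigma_2^2=\eta\sigma^2$. Define
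$$y_m=\sum_{j\le m}\beta_j^-X_j+\sigma_1\epsilon_1,\qquad \mathcal D_m=\big(y_m,(X_j,\beta_j^+)_{j\le m}\big),\qquad \mathcal D^+=(X,y,\beta^+).$$
Maxima over $m$ run over $(1-\eta)p<m\le p$. Let $\dot R=(\|\epsilon\|^2-n)/(2\sigma^2)$ be the complete-data score for $\sigma^2$.

**Lemma A.2.** *Let $f(x_1)$ be centered and square integrable. Then*
$$\Big\|\mathbb E\Big[\sum_jf(x_j)-\dot R\int_{|x|\le a}fx^2d\Lambda_n\,\Big|\,\mathcal D^+\Big]\Big\|_2\le C\sqrt{pL}\,\max_m\big\|\mathbb E[f(x_m)\mid\mathcal D_m]\big\|_2+CL\int_{|x|\le a}|f|x^2d\Lambda_n,$$
*where $C$ does not depend on $f$.*

*Proof.* Let $R_u$ be the likelihood ratio of $\mathcal N_n(0,(\sigma^2+u)I)$ to $\mathcal N_n(0,\sigma^2I)$, evaluated at $\sigma\epsilon$. Since $\mathbb ER_uR_{u'}=(1-uu'/\sigma^4)^{-n/2}$, we have
$$\|R_u-1-u\dot R\|_2\le Cnu^2\qquad(0\le u\le a^2/N).$$
Put $\bar R=\int f(x)R_{u(x)}\,dG_n(x)$, where $u(x)=x^2\mathbf 1_{\{|x|\le a\}}/N$. Replacing $\dot R\int_{|x|\le a}fx^2d\Lambda_n$ by $p\bar R$ costs at most the last term of the lemma.

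It remains to bound $\mathbb E[T\{\sum_jf(x_j)-p\bar R\}]$ for $\mathcal D^+$-measurable $T$ with $\|T\|_2=1$. We may take $T$ invariant under permutations of the pairs $(X_j,\beta_j)$, because the conditional expectation being bounded is invariant.

Consider the martingale $T_m=\mathbb E[T\mid\epsilon_1,(X_j,\beta_j)_{j\le m}]$. Its increments are orthogonal, so some $m$ in the stated range satisfies
$$\|T_m-T_{m-1}\|_2^2\le1/(\eta p).$$
Now $T$ is a function of $y_p+\sigma_2\epsilon_2$ and $(X_j,\beta_j^+)_{j\le p}$. Hence $T_m=F_m(y_m)$, where the function $F_m$ depends only on $(X_j,\beta_j^+)_{j\le m}$. Define
$$T'=F_{m-1}(y_m)=F_{m-1}(y_{m-1}+\beta_m^-X_m).$$
Both $T_m$ and $T'$ are $\mathcal D_m$-measurable.

In $T'$, the term $\beta_m^-X_m$ acts as additional independent noise of variance $u(x_m)$. Thus $\mathbb E[T'\mid x_m=x]=\mathbb E[TR_{u(x)}]$. By symmetry,
$$\mathbb E\Big[T\Big\{\sum_jf(x_j)-p\bar R\Big\}\Big]=p\,\mathbb E[(T_m-T')f(x_m)]\le p\,\|T_m-T'\|_2\,\big\|\mathbb E[f(x_m)\mid\mathcal D_m]\big\|_2 .$$

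Finally, apply Lemma A.1 conditionally on $\epsilon_1$, $(X_j,\beta_j)_{j<m}$ and $\beta_m$. Take $W=\epsilon_2$, $W'=X_m$, $\varrho=\beta_m^-/\sigma_2$ and $H(\epsilon_2)=\mathbb E[T\mid\epsilon_1,\epsilon_2,(X_j,\beta_j)_{j<m}]$. Here $n\varrho^4\le CL^2/n\to0$, so
$$\|T'-T_{m-1}\|_2^2\le C\,\mathbb E[(\beta_m^-)^2+n(\beta_m^-)^4]\le CL/p.$$
Hence $\|T_m-T'\|_2\le C\sqrt{L/p}$. ∎

Now fix $\delta\in(0,1/2)$. Let $V$ minimize $\Psi_\delta$, and choose $a^2=(1-\delta)V$. As in (3),
$$V=\sigma_0^2+\int_{|x|\le a}x^2d\Lambda,\qquad \Psi_\delta(V)=\log V+(1-\delta)\Lambda(|x|>a).\tag{A3}$$
By (C3), $a\to t$ as $\delta\to0$. The next lemma is a quantitative version, for unequal signal sizes, of the "nothing" phase of Reeves, Xu and Zadik [15].

**Lemma A.3.** *For this $a$ and all sufficiently small $\eta$,*
$$\max_m\mathbb E\big[\mathbb P(\eta<|x_m|\le a\mid\mathcal D_m)^2\big]=o\big(N/(pL)\big).$$

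*Proof.* Let $S=\{j\le m:\eta<|x_j|\le a\}$. For $j\le m$ outside $S$, put $\beta_j^\dagger=\beta_j^-$. For $j\in S$, draw $\beta_j^\dagger$ independently from the law of $\beta_1$ given $|x_1|\le\eta$. Reveal $\beta^\dagger$, which can only increase the quantity to be bounded.

We then observe $Y=X\beta^*+\sigma_1\epsilon_1$, where $\beta^*_j=(\beta_j-\beta_j^\dagger)\mathbf 1_{\{j\in S\}}$. Given $(\beta^+,\beta^\dagger)$, the events $\{j\in S\}$ are independent, with probabilities at most $CN/p\le e^{-L}$. Let $S'$ be a posterior draw of $S$. By exchangeability, it suffices to prove $\mathbb E|S\cap S'|=o(N/L)$. All bounds below are uniform in $m$.

• *Residual variances.* For $A\subset S$, put $V_A=\sigma_1^2+\|\beta^*_{S\setminus A}\|^2$ and $u_A=\sigma^2+\|\beta^-_{A^c}\|^2$. Then
$$|\sqrt{V_A}-\sqrt{u_A}|\le\sigma-\sigma_1+\|\beta^*-\beta^-\|.$$
The variable $\|\beta^*-\beta^-\|^2$ has variance $O(1/N)$. Its mean is at most $C\eta+C\int_{|x|\le\eta}x^2d\Lambda_n$, which is small for small $\eta$.

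Apply (A2) to $A\cup\{j:|x_j|>a\}$ with $u=u_A$, and use (A3). For any $\varepsilon>0$ and small enough $\eta$, with probability $1-O(1/N)$ we have $|S|\le CN$, $|V_\emptyset-V|\le\varepsilon$, and
$$\log(V_\emptyset/V_A)\le(1-\delta)|A|/N+\varepsilon\quad\text{for all }A\subset S.$$

Choose $\varrho\in(0,1)$ with $a^2/(V-a^2\varrho)<1-\delta/2$. When $|A|>\varrho N$, use the last display. When $|A|\le\varrho N$, use $\log(V_\emptyset/V_A)\le\|\beta_A^*\|^2/V_A$ and $\|\beta^*_A\|^2\le(a+\eta)^2|A|/N$. For small $\varepsilon$ and $\eta$, both cases give
$$\log(V_\emptyset/V_A)\le(1-\delta/2)|A|/N.\tag{A4}$$

• *Residual norms.* Condition on the coefficients. For each $A\subset S$, the vector $Y-X_A\beta_A^*$ is $\mathcal N_n(0,V_AI)$ and independent of $X_A$. There are at most $2^{CN}$ sets $A$, and at most $(CL^2)^i$ of a given size $i\ge N/L^2$. By chi-square tail bounds, with probability $1-o(L^{-2})$ we have $1\le\|Y\|\le n$, and all $A$ with $|A|\ge N/L^2$ satisfy
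$$\|X_A\beta_A^*\|^2\le(1+L^{-1/4})n\|\beta_A^*\|^2,\qquad \|P_A^\perp Y\|^2\ge(1-L^{-1/4})nV_A,$$
$$\|P_A(Y-X_A\beta_A^*)\|^2\le V_A|A|\sqrt L .$$
These imply $\|P_AY\|^2/\|P_A^\perp Y\|^2\le\|\beta_A^*\|^2/V_A+o(|A|/N)$. Together with (A4),
$$\big(\|Y\|/\|P_A^\perp Y\|\big)^n\le e^{(1-\delta/4)L|A|}.\tag{A5}$$
The event $\mathcal E$ on which all the bounds so far hold does not involve $X_{S^c}$.

• *Posterior overlap.* Let $q$ be the density proportional to $\|Y\|^{-n}$ on $1\le\|Y\|\le n$. The unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence, on this range,
$$(2\pi e\|Y\|^2/n)^{-n/2}\le(n\log n)\,q(Y).$$
The denominator in Bayes' formula is the density of $Y$ given $(X,\beta^+,\beta^\dagger)$. It is less than $q(Y)/n$ with probability at most $1/n$.

Take a candidate $\beta'$ with $S'\cap S=A$, and average its likelihood over $X_{S^c}$. The result is a centered isotropic Gaussian density evaluated at $Y-X_A\beta'_A$. Maximizing over the variance and over $\beta_A'$ bounds it by $(2\pi e\|P_A^\perp Y\|^2/n)^{-n/2}$. The prior probability of $S'\cap S=A$ is at most $e^{-L|A|}$. Using (A5) on $\mathcal E$,
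$$\mathbb P(|S\cap S'|\ge N/L^2)\le\mathbb P(\mathcal E^c)+\frac1n+n^2\log n\sum_{i\ge N/L^2}\big(CL^2e^{-\delta L/4}\big)^i=o(L^{-2}),$$
because $N/L\gg\log n$. Since $\mathbb E|S|^2=O(N^2)$, Cauchy–Schwarz gives $\mathbb E|S\cap S'|=o(N/L)$. ∎

**Lemma A.4.** *Take the same $a$. Let $f_n$ be even, centered, square integrable, and zero outside $[-a,a]$. Suppose that the $f_n$ are uniformly bounded on compact subsets of $\mathbb R\setminus\{0\}$, and that $\int|f_n|x^2d\Lambda_n=O(1)$. Then*
$$\Big\|\mathbb E\Big[\sum_jf_n(x_j)-\dot R\int f_nx^2d\Lambda_n\,\Big|\,X,y\Big]\Big\|_2=o(\sqrt N).$$

*Proof.* By Lemma A.2, it suffices to show that $\|\mathbb E[f_n(x_m)\mid\mathcal D_m]\|_2^2=o(N/(pL))$, uniformly in $m$, for some small $\eta$.

The mean $\bar f$ of $f_n$ given $|x|\le\eta$ is $O(N/p)$. Put $f^*=(f_n-\bar f)\mathbf 1_{\{|x|\le\eta\}}$. Then $|f_n-f^*|\le C\mathbf 1_{\{\eta<|x|\le a\}}+CN/p$, so Lemma A.3 handles $f_n-f^*$.

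For $f^*$, reveal all the other coefficients and whether $|x_m|\le\eta$. On that event, let $G^*$ be the law of $x_m$, and put $\rho=\|X_m\|^2/(N\sigma_1^2)$. A sufficient statistic is distributed as $\mathcal N(\sqrt\rho\,x_m,1)$. By symmetry of $G^*$, its marginal density is at least $e^{-\rho\eta^2/2}$ times the standard normal density. Since $f^*$ is even and centered, the second moment of its posterior mean, given $\rho$, is at most
$$e^{\rho\eta^2/2}\iint f^*(x)f^*(x')\{\cosh(\rho xx')-1\}\,dG^*(x)\,dG^*(x')\le C\rho^2e^{3\rho\eta^2/2}(N/p)^2 .$$
Averaging over $\|X_m\|^2\sim\chi_n^2$ gives the bound $C(n/p)^2\exp\{(3\eta^2/\sigma_1^2+o(1))L\}$. For small $\eta$, this is $O(e^{-3L/2})=o(N/(pL))$. ∎

### A.4. Lemmas – Above the threshold

We construct Gaussian pseudo-observations of $x=(x_1,\dots,x_p)$ at almost the optimal noise level. The pilot estimator follows [19]. Leaving columns out and correcting for degrees of freedom are familiar from debiasing [17, 24]. We measure the correction by adding known noise, in the spirit of [18]. All statistics in this section may depend on $\theta_0$ and on independent randomization.

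**Lemma A.5.** *Fix $v'>v$, and put $\nu^2=v'/(2L)$. For small $\gamma>0$ there are a statistic $z\in\mathbb R^p$ and an observable event $\Omega$, which leave $n_1=\lfloor\gamma n\rfloor$ rows unused, such that:*

*(a) $\mathbb P_{\theta_n}(\Omega)\to1$ whenever $\theta_n\to\theta_0$.*

*(b) There is a partition of $\{1,\dots,p\}$ into a fixed number $K$ of blocks, independent of the data, with the following property. For every $\beta$ and $\sigma$ there is a random vector $Z$, standard Gaussian on each block given $\beta$ and the partition, such that for all $r\ge0$,*
$$\mathbb P\big(\Omega,\ \|z-x-\nu Z\|>\nu r\mid\beta\big)\le Ce^{-r^2/C}+e^{-n/C}.$$
*The constant $C$ does not depend on $\beta$ or $\sigma$.*

*Proof.* Set aside three groups of $n_1$ rows, the third of which is not used. The main group has $n'=n-3n_1$ rows. In the first three steps, bounds hold with $\mathbb P_{\theta_n}$-probability tending to one.

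• *Pilot estimator.* There is an absolute constant $c_1\le1$ with the following property [20]. If $k\log(ep/k)\le c_1n_1$, then with probability tending to one an $n_1\times p$ Gaussian matrix satisfies $\|Xu\|\ge\frac12\sqrt{n_1}\|u\|$ for all $k$-sparse $u$. Take $k=c_1\gamma N$, and let $\beta^{(1)}$ be the least squares fit on the first group among $(k/2)$-sparse vectors.

Choose $u_0$ with $\Lambda(|x|>u_0)<c_1\gamma/2$, and compare $\beta^{(1)}$ with the vector $(\beta_j\mathbf 1_{\{|x_j|>u_0\}})_j$. This gives $\sigma^2+\|\beta-\beta^{(1)}\|^2\le C_0$ for a constant $C_0=C_0(\gamma)$.

On the second group, Bernstein's inequality shows that $X^\top(y-X\beta^{(1)})/n_1$ estimates $\beta-\beta^{(1)}$ within $\iota=\{(\log p)/n\}^{1/4}$ in the maximum norm. Add to $\beta^{(1)}$ those entries of this vector that exceed $2\iota$ in absolute value. There are at most $C_0/\iota^2=o(N)$ of them. Call the result $\tilde\beta$, let $A_0$ be its support, and put $\beta^\circ=\beta-\tilde\beta$. Then
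$$|A_0|\le\gamma N,\qquad \sigma^2+\|\beta^\circ\|^2\le C_0,\qquad \|\beta^\circ\|_\infty\le3\iota.$$
Assign the coordinates independently and uniformly to $K=\lceil2C_0/\gamma\rceil$ blocks. By Chebyshev's inequality, $\|\beta_B^\circ\|^2\le\gamma$ for every block $B$.

• *Selection outside a block.* From now on we use the main rows. Draw $W\sim\mathcal N_{n'}(0,I)$ and put
$$Y=y-X\tilde\beta+\gamma W=X\beta^\circ+\sigma\epsilon+\gamma W.$$
For a block $B$, let $\hat A$ minimize
$$\mathcal C(A)=\log\frac{\|P_A^\perp Y\|^2}{n'}+(1+\gamma)\frac n{n'}\frac{|A|}N$$
over sets $A\subset B^c$ with $|A|\le(\kappa+1)N$. Put $U=P_{\hat A}^\perp Y/\|P_{\hat A}^\perp Y\|$ and $\Gamma_B=\langle W,U\rangle/\gamma$. Define
$$\Omega=\big\{\|Y\|^2\le(C_0+1)n',\ \text{ and }\ \Gamma_B\ge\sqrt{n/v'}\ \text{ for all }B\big\}.$$

• *Proof of (a).* Condition on $\beta$, $\tilde\beta$ and the partition. Put $v_A=\sigma^2+\gamma^2+\|\beta^\circ_{A^c}\|^2$. By Bernstein's inequality,
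$$\|P_A^\perp Y\|^2/n'=v_A+o_P(1),\qquad \langle W,P_A^\perp Y\rangle/n'=\gamma+o_P(1),\tag{A6}$$
uniformly over any fixed family of $e^{o(n)}$ sets of size $O(N)$.

Let $S=A_0\cup\{j:|x_j|>L^{-1/4}\}$. By (C2), $|S|=O_P(N\sqrt L)=o_P(n)$ and $\|\beta^\circ_{S^c}\|=o_P(1)$. So $Y^0=Y-X_{S^c}\beta^\circ_{S^c}$ is independent of $X_{S^c}$, and $\|Y-Y^0\|=o_P(\sqrt n)$.

Suppose that $|A\setminus S|=i\ge1$. The ratio $\|P_A^\perp Y^0\|^2/\|P_{A\cap S}^\perp Y^0\|^2$ is $\mathrm{Beta}((n'-|A|)/2,\,i/2)$. Its negative moment of order $(n'-|A|)/2-1$ is $e^{o(n)}$. There are at most $2^{|S|}\binom pi\le e^{Li+o(n)}$ such sets. By Markov's inequality, all these ratios are at least $\exp\{-2Li/n'-o_P(1)\}$. The norms involved are thus at least $\sqrt n/C$, so $Y^0$ may be replaced by $Y$. It follows that, uniformly in $A$,
$$\mathcal C(A)\ge\mathcal C(A\cap S)+\gamma|A\setminus S|/N-o_P(1).$$
Hence $|\hat A\setminus S|=o_P(N)$. So $\hat A$ lies in a fixed family of $e^{o(n)}$ sets, and (A6) applies to it.

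Compare $\hat A$ with $A^*=(A_0\cup\{j:|x_j|>t\})\setminus B$. We have $v_{A^*}\le v+2\gamma$ and $|A^*|\le(\kappa+2\gamma)N$. Applying (A2) with $\delta=0$ to $\hat A\cup A_0$, and then (3), gives
$$\Psi(v_{\hat A})\le\mathcal C(\hat A)+\gamma+o_P(1)\le\mathcal C(A^*)+\gamma+o_P(1)\le\Psi(v)+C'\gamma+o_P(1),$$
where $C'$ does not depend on $\gamma$. By (C3), for small $\gamma$ we have $v_{\hat A}\,n/n'<(v+v')/2$. By (A6), $\Gamma_B=(1+o_P(1))\sqrt{n'/v_{\hat A}}$. This proves (a).

• *Proof of (b).* Put $\varrho=\min(1,\sqrt{n/v'}/|\Gamma_B|)$. With a fresh standard Gaussian vector $W'$, define
$$z_B=\sqrt N\tilde\beta_B+\nu\big(\varrho X_B^\top U+\sqrt{1-\varrho^2}\,W'\big).$$
Write $\beta_B^\circ=\|\beta_B^\circ\|d$ with $d$ a unit vector. With a fresh standard normal variable $W_0$, define
$$Z_B=\varrho\{(I-dd^\top)X_B^\top U+W_0d\}+\sqrt{1-\varrho^2}\,W'.$$
The pair $(U,\varrho)$ is independent of $X_B(I-dd^\top)$. So $Z_B$ is exactly standard Gaussian.

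On $\Omega$ we have $\nu\varrho\Gamma_B=\sqrt N$, and hence
$$z_B-x_B-\nu Z_B=\nu\varrho\,\big\{\langle X_Bd-\|\beta_B^\circ\|W/\gamma,\ U\rangle-W_0\big\}\,d .$$
The vector $U$ depends on $(X_B,W)$ only through $X_B\beta_B^\circ+\gamma W$. This Gaussian vector is uncorrelated with $X_Bd-\|\beta_B^\circ\|W/\gamma$. The term in braces is therefore $\mathcal N(0,\,2+\|\beta_B^\circ\|^2/\gamma^2)$. This proves (b) when $\|\beta^\circ\|^2\le2(C_0+1)$. Otherwise, the first condition in $\Omega$ has conditional probability at most $e^{-n/C}$. ∎

Now fix any $a>t$. Choose $v'$, $a_0$ and $\eta>0$ with $t<\sqrt{v'}<a_0-2\eta$ and $a_0<a$. For some $\varepsilon>0$ and every fixed $i$, a standard normal $Z$ satisfies
$$\mathbb E\big[|Z|^ie^{\varepsilon Z^2};\ \nu|Z|>a_0-2\eta\big]=O(e^{-(1+\varepsilon)L}).\tag{A7}$$

Let $\chi(u)=\max(-a,\min(u,a))$, and put $\hat\beta_j=\{z_j-\chi(z_j)\}/\sqrt N$. Let $\hat V$ be the mean squared residual of $\hat\beta$ on the unused rows. Take a real number $\lambda$ and a bounded, even, Lipschitz function $\psi$ that vanishes on $[-a,a]$. Define
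$$Q=\frac1N\sum_j\psi(z_j)+\lambda\hat V,\qquad Q^0=\lambda\sigma^2+\frac1N\sum_jF(x_j,\nu Z_j),$$
where $F(x,u)=\psi(x+u)+\lambda\{\chi(x+u)-u\}^2$. Put $f=\psi+\lambda\chi^2$ and $\mu_n(\theta)=\mathbb E_\theta Q^0$. For a large constant $C_1$, let
$$\Omega'=\Omega\cap\big\{\#\{j:|z_j|>a_0\}\le C_1N,\ \hat V\le C_1\big\}.$$

**Lemma A.6.** *(a) For every $\theta$ and every $0\le r\le\sqrt N$,*
$$\mathbb P_\theta(\Omega',\ \sqrt N|Q-Q^0|>r)\le Ce^{-Lr^2/C}.$$

*(b) If $\theta_n\to\theta_0$, then $\mathbb P_{\theta_n}(\Omega')\to1$ and $\sqrt N\{Q-\mu_n(\theta_n)\}=\mathbb G_nf+o_P(1)$. Moreover,*
$$\mu_n(\theta_n)\to\lambda\sigma_0^2+\int f\,d\Lambda,\qquad \nabla\mu_n(\theta_n)\to\lambda e_*+\int fs\,d\Lambda.$$

*Proof.* (a) Put $z^0=x+\nu Z$ and $D=\|z-z^0\|$. We have
$$|\psi(z_j)-\psi(z_j^0)|\le C|z_j-z_j^0|\mathbf 1_{\{|z_j|>a_0\}}+C|z_j-z_j^0|^2.$$
Also, $\hat V=(\sigma^2+\|\beta-\hat\beta\|^2)\,\zeta$ with $\zeta\sim\chi^2_{n_1}/n_1$. Replacing $z$ by $z^0$ moves $\hat\beta$ by at most $D/\sqrt N$. Hence, on $\Omega'\cap\{\zeta\ge1/2\}$,
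$$\sqrt N|Q-Q^0|\le C\big(D+D^2/\sqrt N+\sqrt N|\zeta-1|\big).$$
Lemma A.5(b) and chi-square tail bounds finish the proof, since $Lr^2\le n$.

(b) The difference $F(x,u)-f(x)$ vanishes if $|x|\le\eta$ and $|u|\le a-\eta$. It is always at most $C(|u|+u^2)$ in absolute value. By (A7),
$$(p/N)\,\mathbb E\{F(x_1,\nu Z_1)-f(x_1)\}^2\to0.$$
The summands are independent within each of the $K$ blocks. Therefore $\sqrt N\{Q^0-\mu_n(\theta_n)\}=\mathbb G_nf+o_P(1)$.

The even function $\bar F_n(x)=\mathbb EF(x,\nu Z)$ converges uniformly to $f$, and $\bar F_n(0)=o(N/p)$. For $|x|\le\eta$,
$$\bar F_n(x)-\lambda x^2=\int_{|u|>a}\Big[\psi(u)+\lambda\{(x-u+\chi(u))^2-x^2\}\Big]\frac1\nu\,\phi\Big(\frac{u-x}\nu\Big)\,du,$$
where $\phi$ is the standard normal density. By (A7), the second derivative of the right side tends to zero uniformly. Thus $|\bar F_n(x)-\bar F_n(0)|\le C(1\wedge x^2)$. Both limits follow by dominated convergence, using
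$$\nabla\mu_n(\theta_n)=\lambda e_*+\int\{\bar F_n-\bar F_n(0)\}\,s_n\,d\Lambda_n.$$

The case $\psi=0$, $\lambda=1$, together with $D=O_P(\nu)$, shows that $\hat V$ converges in probability to a constant. Finally,
$$\#\{|z_j|>a_0\}\le\#\{|x_j|>\eta\}+\#\{\nu|Z_j|>a_0-2\eta\}+D^2/\eta^2=N\{\Lambda(|x|>\eta)+o_P(1)\}.$$
So $\mathbb P(\Omega')\to1$ for large $C_1$. Part (a) then gives $\sqrt N(Q-Q^0)=o_P(1)$. ∎

### A.5. Proofs of the theorems and corollaries

**Proof – Theorem 3.1.**

• *Reduction of the score.* Take $a$ as in (A3), with $\delta$ small. Define $w_a$ and $b_a$ by (6), with $a$ in place of $t$. Choose vectors $b_n,b_n'$ so that
$$f_n=(s_n-b_nx^2-b_n')\mathbf 1_{\{|x|\le a\}}$$
is centered and $\int f_nx^2d\Lambda_n=-e_*$. Since $s_n$ is centered, the first condition gives $b_n'=O((1+|b_n|)N/p)$. The second is then a nonsingular linear equation for large $n$, and $b_n\to b_a$.

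The observed score is $\nabla\ell_n=\mathbb E[\sum_js_n(x_j)+e_*\dot R\mid X,y]$. By Lemma A.4,
$$N^{-1/2}\nabla\ell_n(\theta_n)=\mathbb E[\mathbb G_n(s_n-f_n)\mid X,y]+o_{L^2}(1).$$
By (C2), $\int|s_n-f_n-b_n'-w_a|^2d\Lambda_n\to0$. Moreover, $\int|w_a-w|^2d\Lambda\to0$ as $\delta\to0$. Hence
$$N^{-1/2}\nabla\ell_n(\theta_n)=\mathbb E[\mathbb G_nw\mid X,y]+o_{L^2}(1).\tag{A8}$$

• *Recovery of $\mathbb G_nw$.* Apply Lemma A.6 to each coordinate, with $\lambda$ equal to the corresponding entry of $b$. Then $f$ can be any bounded, even, Lipschitz function equal to $bx^2$ on $[-a,a]$. Letting $a\downarrow t$, we can make $\int|f-w|^2d\Lambda$ arbitrarily small while keeping $f=w$ on $[-t,t]$.

By (6), $be_*^\top+\int ws^\top d\Lambda=J$. So the limiting derivative of $\mu_n$ is arbitrarily close to $J$. A diagonal choice among the statistics $\sqrt N\{Q-\mu_n(\theta_0)\}$ now gives statistics $\Delta_n$ such that
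$$\Delta_n=\mathbb G_nw+Jh+o_P(1)\quad\text{under }\theta_0+h/\sqrt N,\tag{A9}$$
uniformly over bounded sets of $h$.

Condition (C2) implies Lindeberg's condition and $\operatorname{Var}\mathbb G_nw\to J$. Thus $\mathbb G_nw\rightsquigarrow\mathcal N(0,J)$, and $|\mathbb G_nw|^2$ is uniformly integrable. Truncations of $\Delta_n-Jh_n$ therefore approximate $\mathbb G_nw$ arbitrarily well in $L^2$. Conditional expectation is the best approximation by a randomized function of the data, so $\mathbb E[\mathbb G_nw\mid X,y]-\mathbb G_nw\to0$ in $L^2$. With (A8), this proves (a).

• *Likelihood ratios.* Let $p_h$ be the joint density of the data and the randomization under $\theta_0+h/\sqrt N$. By (C1), it is continuously differentiable in $L^1$. On $\{|\Delta_n|\le M\}$,
$$\frac d{du}\Big[p_{uh}\,e^{-uh^\top\Delta_n+u^2h^\top Jh/2}\Big]=h^\top\big(N^{-1/2}\nabla\ell_n-\Delta_n+uJh\big)\,p_{uh}\,e^{-uh^\top\Delta_n+u^2h^\top Jh/2}.$$
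By (a) and (A9), the term in parentheses tends to zero in probability under $p_{uh}$, and it is bounded in $L^2$ on this event. Integrating over $u\in[0,1]$ gives, for every $M$,
$$\sup_{|h|\le M}\int_{|\Delta_n|\le M}\big|p_h-p_0\,e^{h^\top\Delta_n-h^\top Jh/2}\big|\to0.\tag{A10}$$
Together with (A9), this proves (b). ∎

**Proof – Theorem 4.1.**

• *The matrix $J$.* Keep $t$ and $v$ at their values under $\theta_0$. Use the coordinates
$$\xi,\qquad \kappa'=ct^{-1/\xi},\qquad V'=\sigma^2+\frac{\kappa'v}{2\xi-1}.$$
The numerator of $b$ in (6) is $\nabla V'$, and the denominator is $M_4=\kappa v^2/(4\xi_0-1)$. In these coordinates,
$$w=\Big(\frac{\log(|x|/t)-\xi_0}{\xi_0^2}\mathbf 1_{\{|x|>t\}},\ \frac{\mathbf 1_{\{|x|>t\}}}\kappa,\ \frac{x^2\mathbf 1_{\{|x|\le t\}}}{M_4}\Big),\qquad J=\operatorname{diag}\Big(\frac\kappa{\xi_0^2},\frac1\kappa,\frac1{M_4}\Big).\tag{A11}$$
In particular, $J$ is invertible. We now return to the original coordinates.

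• *Separation.* Fix $a>t$. Form three statistics as in Lemma A.6, with
$$(\psi,\lambda)=(\psi_1,0),\quad(\psi_1(\cdot/2),0),\quad(0,1),\qquad\text{where }\psi_1(x)=1\wedge(|x|-a)_+.$$
Collect them in vectors $Q$, $Q^0$ and $\mu_n$. We claim that, for large $n$,
$$|\mu_n(\theta)-\mu_n(\theta_0)|\ge(1\wedge|\theta-\theta_0|)/C\quad\text{for all }\theta\in\Theta.\tag{A12}$$

Suppose first that $\mu_n(\theta_n)-\mu_n(\theta_0)\to0$ for some $\theta_n\in\Theta$. Since $\mu_{n,1}\ge\frac12\Lambda_n(|x|>a+1)$, we have $\mathbb P(|x_1|>a+1)\to0$. As $\alpha_n<2$, this forces $\omega_n\to0$. By (A1), $\Lambda_n(|x|>u)=c_nu^{-\alpha_n}(1+o(1))$ for each $u>0$. Hence $c_n$ is bounded.

Along a subsequence, $(\alpha_n,c_n)\to(\alpha,c)\in[0,2]\times[0,\infty)$. By (A7),
$$\mu_{n,1}(\theta_n)\to c\int_a^{a+1}u^{-\alpha}du,\qquad \mu_{n,2}(\theta_n)\to2^{-\alpha}c\int_a^{a+1}u^{-\alpha}du.$$
So $(\alpha,c)=(\alpha_0,c_0)$. Since $\mu_{n,3}(\theta)-\sigma^2$ depends only on $\vartheta$, Lemma A.6(b) then gives $\theta_n\to\theta_0$.

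The same formulas show that the limit of $\mu_n$ has a nonsingular derivative at $\theta_0$. By Lemma A.6(b), $\nabla\mu_n$ converges to this derivative along every sequence tending to $\theta_0$. A sequence violating (A12) for every $C$ would therefore contradict the mean value theorem.

• *Tests.* Each of the three functions $F$ satisfies $0\le F(x,u)\le C(1+u^2)$. By (A7), $\mathbb E[F^2e^{KF/\sqrt N}]\le C(\mathbb EF+N/p)$ for every $\theta$. Independence within blocks and Hölder's inequality across blocks give
$$\log\mathbb E_\theta\exp\big\{\pm\sqrt N(Q_i^0-\mu_{n,i}(\theta))\big\}\le C\{1+\mu_{n,i}(\theta)\}.\tag{A13}$$

Let $\mathcal A_M=\Omega'\cap\{\sqrt N|Q-\mu_n(\theta_0)|\le M\}$. By Lemma A.6(b), $\liminf_n\mathbb P_{\theta_0}(\mathcal A_M)\to1$ as $M\to\infty$.

Given $\theta=\theta_0+h/\sqrt N$, choose $i$ to maximize $\rho=|\mu_{n,i}(\theta)-\mu_{n,i}(\theta_0)|$. On $\mathcal A_M$, either $|Q_i-Q_i^0|>(1\wedge\rho)/2$ or $\sqrt N|Q_i^0-\mu_{n,i}(\theta)|\ge\sqrt N\rho/2-M$. Also $\mu_{n,i}(\theta)\le C+\rho$. Lemma A.6(a), (A12) and (A13) now yield
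$$\mathbb P_\theta(\mathcal A_M)\le C_M\exp\{-(|h|\wedge\sqrt N)/C\}.\tag{A14}$$

• *Conclusion.* Put $\varpi_n(h)=\pi_n(\theta_0+h/\sqrt N)/\pi_n(\theta_0)$. The posterior density of $h$ is proportional to $\varpi_n(h)p_h/p_0$. By (7), $|\log\varpi_n(h)|\le o(1)|h|$ for $|h|\le r_0\sqrt N$, and $\int\varpi_n\le e^{o(\sqrt N)}$. By (A14),
$$\lim_{M'\to\infty}\limsup_n\ \mathbb E_{\theta_0}\Big[\mathbf 1_{\mathcal A_M}\int_{|h|>M'}\varpi_n(h)\frac{p_h}{p_0}\,dh\Big]=0.$$
On $|h|\le M'$, use (A10) and Fubini's theorem. Since $\Delta_n$ is tight,
$$\int\Big|\varpi_n(h)\frac{p_h}{p_0}-e^{h^\top\Delta_n-h^\top Jh/2}\Big|\,dh\to0\quad\text{in probability}.$$
Normalize both functions, and use (A9) to replace $\Delta_n$ by $\mathbb G_nw$. ∎

**Proof – Corollary 4.2.** Put $\varphi(x)=\kappa^{-1}\{\log(|x|/t)-\xi_0\}\mathbf 1_{\{|x|>t\}}$. By Theorem 4.1 and (A11), the posterior of $\xi$ is asymptotically $\mathcal N(\xi_0+N^{-1/2}\mathbb G_n\varphi,\ \xi_0^2/k_n)$. On the other hand,
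$$\widehat\xi_{\rm H}-\xi_0=(1+o_P(1))\Big(N^{-1/2}\mathbb G_n\varphi+\int\varphi\,d\Lambda_n\Big).$$
We have $\int\varphi\,d\Lambda=0$. The bound $1-Cr\le H\le1$ of Section A.1 therefore gives $\int\varphi\,d\Lambda_n=O((N/p)^{\xi_0})$. This is $o(N^{-1/2})$ when $p\ge n^{1+1/(2\xi_0)}$, which proves (a).

In a locally asymptotically normal model, the local minimax risk under a bowl-shaped loss is at least the expected loss of an $\mathcal N(0,J^{-1})$ error [23, Theorem 3.11.5]. This gives the bound in (b). The posterior median equals $\xi_0+N^{-1/2}\{(J^{-1}\Delta_n)_1+o_P(1)\}$ under $\theta_0$, and by contiguity under all local alternatives. By (A9), it attains the bound. ∎

**Proof – Corollary 4.3.** The bounds (A10) and (A14) also hold in the submodel $\xi=\xi_0$. So the proof of Theorem 4.1 applies there, with the corresponding block of $J$. By contiguity, both normal approximations remain valid under $\theta_0+h/\sqrt N$, where $\Delta_n\rightsquigarrow\mathcal N(Jh,J)$.

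Since $J$ is diagonal in (A11), fixing $\xi$ does not change the limiting posterior of $(\kappa',V')$. Now apply the delta method to $\sigma^2=V'-\kappa'v/(2\xi-1)$. The coordinates $V'$ and $\kappa'$ contribute the variance $V_{\rm fix}$. The derivative in $\xi$ is $2\kappa v/(2\xi_0-1)^2$. It contributes the additional variance in (a) and the bias in (b). ∎

## References

1. Lee, S. Y., Zhao, P., Pati, D. and Mallick, B. K. (2024). Tail-adaptive Bayesian shrinkage. *Electron. J. Stat.* arXiv:2007.02192.
2. Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. *Biometrika* 97.
3. van der Pas, S., Szabó, B. and van der Vaart, A. (2017). Adaptive posterior contraction rates for the horseshoe. *Electron. J. Stat.* 11.
4. Song, Q. (2020). Bayesian shrinkage towards sharp minimaxity. *Electron. J. Stat.* 14.
5. Agapiou, S., Castillo, I. and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.
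6. Schmidt, D. F. and Makalic, E. (2018). Log-scale shrinkage priors and adaptive Bayesian global-local shrinkage estimation. arXiv:1801.02321.
7. Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* 43.
8. Mukherjee, S., Sen, B. and Sen, S. (2023). A mean field approach to empirical Bayes estimation in high-dimensional linear regression. arXiv:2309.16843.
9. Fan, Z., Guan, L., Shen, Y. and Wu, Y. (2023). Gradient flows for empirical Bayes in high-dimensional linear models. arXiv:2312.12708.
10. Fan, Z., Shen, Y., Wang, H. and Wu, Y. (2026). Empirical Bayes linear regression in high dimensions: method of moments and sub-linear sample complexity. arXiv:2608.16771.
11. Lee, S. and Deb, N. (2026). Parametric mean-field empirical Bayes in high-dimensional linear regression. arXiv:2601.16842.
12. Jiang, J., Li, C., Paul, D., Yang, C. and Zhao, H. (2016). On high-dimensional misspecified mixed model analysis in genome-wide association study. *Ann. Statist.* 44.
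13. Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. *Ann. Statist.* 3.
14. McCullagh, P. and Polson, N. G. (2018). Statistical sparsity. *Biometrika* 105.
15. Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.
16. Reeves, G. and Pfister, H. D. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inform. Theory* 65.
17. Bellec, P. C. and Zhang, C.-H. (2022). De-biasing the lasso with degrees-of-freedom adjustment. *Bernoulli* 28.
18. Ye, J. (1998). On measuring and correcting the effects of data mining and model selection. *J. Amer. Statist. Assoc.* 93.
19. Cohen, A., Dahmen, W. and DeVore, R. (2009). Compressed sensing and best k-term approximation. *J. Amer. Math. Soc.* 22.
20. Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.
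21. Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.
22. van der Vaart, A. W. (1998). *Asymptotic Statistics.* Cambridge University Press.
23. van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.
24. Javanmard, A. and Montanari, A. (2018). Debiasing the lasso: optimal sample size for Gaussian designs. *Ann. Statist.* 46.
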